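\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Price of Continuous Controls in Lossless Convexification: Sharp Rates for Every Polynomial Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossless convexification (LCvx) solves optimal control problems whose input is confined to a spherical shell, but a continuous interpolation of the computed control can cut through the hole of the shell. The existing guarantee for piecewise linear controls therefore allows a bounded number of violated edges. We ask how much cost must be given up to violate no edge, and whether polynomials of higher degree reduce the loss.

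We determine the worst-case order of the loss for continuous controls of degree $p$ on $N$ equal edges, uniformly in both parameters. Put $D=Np$. With three or more inputs the order is $D^{-4p/(2p+1)}$. With two inputs it is the larger of this quantity and $(\log D/(D\log\log D))^2$. The upper bound needs only controllability and Slater's condition, and the lower bound already holds for a rest-to-rest double integrator. Piecewise constant controls lose only $O(N^{-2})$. No fixed degree matches that order with continuous controls, and with two inputs no choice of degrees does.
\end{abstract}

\section{Introduction}

Consider the linear system
$$\dot x(t)=A_cx(t)+B_cu(t)$$
with state $x(t)\in\R^{n_x}$ and input $u(t)\in\R^{n_u}$. When the input is the thrust of an engine that cannot be shut down, its norm is bounded below as well as above. We fix the final time, rescale it to one, and study the following problem:

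\begin{problem}\label{prob:orig}
\begin{align*}
J^*=\min_{x,u}\quad & m(x(1))+\int_0^1 l(\|u(t)\|)\,dt\\
\operatorname{s.t.}\quad &\dot x(t)=A_cx(t)+B_cu(t)\\
&\rmin\le\|u(t)\|\le\rmax\\
&x(0)=x_{\rm init},\quad G(x(1))=0
\end{align*}
\end{problem}
\noindent Here $0<\rmin<\rmax$, the norm is Euclidean, $G$ is affine, $m:\R^{n_x}\to\R$ is convex, and $l:\R\to\R$ is convex and $C^1$ with $l'(\rmin)>0$.

Lossless convexification (LCvx) replaces the shell by the convex constraints $\|u\|\le\sigma$ and $\rmin\le\sigma\le\rmax$, and charges $l(\sigma)$. Under standard hypotheses the relaxed optimum solves Problem \ref{prob:orig} \cite{ploen,blackmore}. A numerical method must also restrict $u$ to a finite-dimensional space. We consider the following family.

\begin{definition}
Let $h=1/N$. The points $t_i=(i-1)h$, $1\le i\le N+1$, are vertices, and the intervals $[t_i,t_{i+1}]$ are edges. For $p\ge1$, let $S_{N,p}$ be the space of continuous (scalar, vector or matrix) functions that are polynomials of degree at most $p$ on each edge. Let $D=Np$.
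\end{definition}

Each input channel has $D+1$ parameters. The case $p=1$ gives piecewise linear controls, and $N=1$ gives one global polynomial, as in spectral methods.

For piecewise constant controls, Luo et al. \cite{luo} show that in the normal case, after a small perturbation of the dynamics, the relaxed optimum leaves the shell at no more than $n_x-1$ grid points. Upadhyay et al. \cite{upadhyay} enforce state constraints at all times with the same parameterization. Kiami \cite{kiami} observes that a piecewise linear control can be feasible at the vertices and infeasible between them. By raising $\rmin$ and adding a rate constraint, that work obtains at most $2n_x+2$ violated edges, under an assumption that makes the rate constraint redundant for a range of lower bounds. Its output is optimal for the modified problem, and the cost is not compared with $J^*$. Successive convexification can enforce constraints between vertices \cite{elango}, but it is a local method.

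This leaves open how good a control with no violated edge can be, whichever algorithm produces it:

\begin{problem}\label{prob:spline}
Find the infimum $J_{N,p}$ of the cost in Problem \ref{prob:orig} over $u\in S_{N,p}$, with the terminal constraint imposed exactly and the norm bounds imposed for every $t$.
\end{problem}

The difficulty arises when the optimal control jumps to the opposite side of the inner sphere. A continuous control must go around. If it takes time $d$ to do so, it pays in two ways:
\begin{enumerate}
\item It points in the wrong direction, at a cost of order $d^2$.
\item A nonconstant polynomial cannot stay on a sphere, so its norm exceeds $\rmin$. This costs roughly $d(Dd)^{-2p}$.
\end{enumerate}
Balancing the two suggests the time scale $\tau_0$ below. In the plane there is a further obstruction, which this heuristic misses.

\begin{definition}\label{def:tau}
Let $\tau_0=D^{-2p/(2p+1)}$, so that $(D\tau_0)^{-2p}=\tau_0$. Let $\Lambda=\log D/\log\log D$ and
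$$\tau=\begin{cases}\tau_0&\text{if }n_u\ge3,\\ \max\{\tau_0,\Lambda/D\}&\text{if }n_u=2.\end{cases}$$
\end{definition}

We prove that $J_{N,p}-J^*=O(\tau^2)$ and that this order is sharp. For example, it is $N^{-4/3}$ for piecewise linear controls and $N^{-12/7}$ for piecewise cubics.

Several tools are borrowed. Approximating circular arcs to order $2p$ by factoring $1+x^{2p}$ is known in geometric design \cite{lyche,jaklic}. Completing a bounded polynomial to a unit vector by spectral factorization is the idea behind Shinnar--Le Roux pulse design \cite{pauly}. Lemma \ref{lem:phase} adapts Akhiezer's approximation theorem for functions analytic in a strip \cite{akhiezer}. Our use of rapid oscillations to meet the terminal constraint is familiar from convex integration \cite{gromov}.

Section II describes the optimal control. Section III proves the lower bound, and Section IV constructs controls that attain it. Section V applies both to the double integrator.

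\section{Reversals of the Optimal Control}

In this section we identify the feature of Problem \ref{prob:orig} that makes continuity expensive. The following hypotheses are in force throughout.

\begin{assumption}\label{as:main}
\leavevmode
\begin{enumerate}
\item $n_u\ge2$.
\item The pair $(A_c,B_c)$ is controllable.
\item Some control $\bar u$ with $\|\bar u\|_\infty<\rmax$ steers $x_{\rm init}$ to a state where $G=0$.
\end{enumerate}
\end{assumption}

The first condition makes the shell connected. The third is Slater's condition for the relaxation, and $\bar u$ need not obey the lower bound. The letters $c,C>0$ denote constants that may depend on the problem but not on $N$ or $p$, and $e_1,e_2,\dots$ are the coordinate vectors.

Write
$$K(t)=e^{(1-t)A_c}B_c,\qquad \LL u=\int_0^1K(t)u(t)\,dt,$$
so that $x(1)=e^{A_c}x_{\rm init}+\LL u$. For $\lambda\ne0$, the analytic function $K^\top\lambda$ has finitely many zeros in $[0,1]$, by controllability.

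Eliminating $\sigma$ from the relaxation leaves the running cost $\hat l(u)=l(\max\{\|u\|,\rmin\})$ on the ball $\|u\|\le\rmax$. A relaxed optimum $u^*$ exists by weak compactness. Let $\Phi(y)$ be the least relaxed running cost subject to $\LL u=y$. Let $\tilde m(y)$ be the corresponding terminal cost, set to $+\infty$ if $G\ne0$. Both functions are convex, and $\LL\bar u$ lies in the domain of $\tilde m$ and in the interior of the domain of $\Phi$. The subdifferential sum rule thus gives $\eta$ with
\begin{equation}\label{eq:eta}
\eta\in\partial\Phi(\LL u^*),\qquad-\eta\in\partial\tilde m(\LL u^*).
\end{equation}

\begin{definition}
For $\eta$ satisfying \eqref{eq:eta}, we call $\psi=K^\top\eta$ a primer vector. A time $t_*\in(0,1)$ is a simple reversal if $\psi(t_*)=0$ and $\dot\psi(t_*)\ne0$ for some primer vector.
\end{definition}

The first inclusion in \eqref{eq:eta} says that $u^*(t)$ minimizes $\hat l(u)-\psi(t)^\top u$ for almost every $t$. If $\eta\ne0$, this means
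\begin{equation}\label{eq:pmp}
u^*=r^*\frac{\psi}{\|\psi\|},\qquad r^*\in\operatorname*{arg\,min}_{\rmin\le r\le\rmax}\big(l(r)-r\|\psi\|\big).
\end{equation}
The next lemma also covers the long-horizon case $\eta=0$ (see \cite{luo,kunhi} for other treatments of that case).

\begin{lemma}\label{lem:structure}
The relaxation has an optimal control $u^*=\varsigma r^*v$, where $v$ is a smooth unit vector field, $\varsigma$ takes the values $\pm1$ with finitely many jumps, and $r^*:[0,1]\to[\rmin,\rmax]$ has bounded variation and equals $\rmin$ near each jump of $\varsigma$. In particular, $u^*$ solves Problem \ref{prob:orig}.
\end{lemma}

\begin{proof}
Deferred to Appendix A.
\renewcommand{\qedsymbol}{}
\end{proof}

Near a simple reversal, a cheap control must stay close to the inner sphere and turn quickly:

\begin{lemma}\label{lem:coercive}
Let $t_*$ be a simple reversal and $a=\dot\psi(t_*)/\|\dot\psi(t_*)\|$. There is an interval $I_*$ centered at $t_*$ such that every feasible $u$ of cost $J^*+\Delta$ satisfies
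$$\int_{I_*}\Big(\frac{\|u\|^2}{\rmin^2}-1\Big)dt\le C\Delta,\qquad|\Omega|\le C\sqrt\Delta,$$
where $\Omega=\{t\in I_*:\angle(u(t),\sgn(t-t_*)a)>\pi/6\}$.
\end{lemma}

\begin{proof}
By the second inclusion in \eqref{eq:eta},
$$\Delta\ge\int_0^1\big[l(\|u\|)-\psi^\top u\big]-\big[l(r^*)-\psi^\top u^*\big]\,dt,$$
and the integrand is nonnegative. Choose $I_*$ so that on it $c|t-t_*|\le\|\psi\|\le l'(\rmin)/2$ and $\angle(\psi,\sgn(t-t_*)a)\le\pi/12$. There $r^*=\rmin$, and the integrand is at least
$$\tfrac12l'(\rmin)(\|u\|-\rmin)+\rmin\|\psi\|\big(1-\cos\angle(u,\psi)\big).$$
The first term gives the first estimate. The second gives $C\Delta\ge\int_\Omega|t-t_*|\,dt\ge|\Omega|^2/4$.
\end{proof}

\section{The Cost of a Reversal}

We now show that a piecewise polynomial cannot meet both demands of Lemma \ref{lem:coercive} when $\Delta$ is too small. We use the classical inequalities of Bernstein and Nikolskii \cite{devore}. If $g$ has degree at most $n$, $n\ge1$, and $M=\max_{[-1,1]}|g|$, then
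\begin{gather}
|g'(s)|\le nM/\sqrt{1-s^2}\quad(|s|<1),\label{eq:bern}\\
|g(\cos\zeta)|\le Me^{n|\im\zeta|}\quad(\zeta\in\mathbb C),\label{eq:growth}\\
M\le Cn^2\!\int_{-1}^1|g|,\qquad\max_{|s|\le1/2}|g|\le Cn\!\int_{-1}^1|g|.\label{eq:nik}
\end{gather}
In particular, \eqref{eq:growth} gives $|g(s)|\le M(2|s|)^n$ for real $|s|\ge1$.

\begin{lemma}\label{lem:speed}
Let $y$ be a vector polynomial of degree at most $p$ with $1\le\|y\|\le\rmax/\rmin$ on $[-1,1]$, and let $\eps=\int_{-1}^1(\|y\|^2-1)$. Then
$$\|y'(s)\|\le Cp\,\eps^{1/(2p)}/\sqrt{1-s^2}.$$
\end{lemma}

\begin{proof}
If $\eps=0$, then $y$ is constant. Otherwise \eqref{eq:nik} gives $\|y\|^2-1\le\eps':=Cp^2\eps$ on $[-1,1]$. Let $R=\max\{1,\frac12(\eps')^{-1/(2p)}\}$. If $R>1$, then \eqref{eq:growth} applied to $\|y\|^2-1$ gives $\|y\|^2\le2$ on $[-R,R]$. So in every case $\|y\|\le C$ on $[-R,R]$. By \eqref{eq:bern} on that interval,
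$$\|y'(s)\|\le\frac{Cp}{\sqrt{R^2-s^2}}\le\frac{Cp}{R\sqrt{1-s^2}}.$$
Finally, $1/R\le2(Cp^2\eps)^{1/(2p)}\le C\eps^{1/(2p)}$.
\end{proof}

In the next two propositions, $u\in S_{N,p}$ is feasible with cost $J^*+\Delta$, $D$ is large, and a simple reversal $t_*$ satisfies
\begin{equation}\label{eq:off}
|t_*-t_i|\ge\gamma h\quad\text{for every vertex }t_i.
\end{equation}
Here $\gamma>0$ is fixed, and constants may depend on it. After decreasing $\gamma$, the interval $I=[t_*-\gamma h,t_*+\gamma h]$ lies in one edge and in $I_*$.

\begin{proposition}\label{prop:lower}
$\Delta\ge c\tau_0^2$.
\end{proposition}

\begin{proof}
Continuity of $u$ gives $|\Omega|>0$, so $\Delta>0$. By Lemma \ref{lem:coercive} we can take $d=C\sqrt\Delta>|\Omega|$. We may assume $d\le\tau_0$. Each of $[t_*-d,t_*]$ and $[t_*,t_*+d]$ contains points outside $\Omega$, and hence
\begin{equation}\label{eq:length}
\int_{t_*-d}^{t_*+d}\|\dot u\|\,dt\ge\rmin.
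\end{equation}

Case 1: $d\le\gamma h/2$. Apply Lemma \ref{lem:speed} to $u/\rmin$ on $I$, rescaled to $[-1,1]$. Then $\eps\le Cd^2/h\le Cd$, so $\|\dot u\|\le CDd^{1/(2p)}$ on the middle half of $I$.

Case 2: $d>\gamma h/2$. The interval in \eqref{eq:length} meets $k$ edges, where $2d/h\le k\le Cd/h$. They lie in $I_*$ because $d\le\tau_0\to0$. The corresponding numbers $\eps_i$ of Lemma \ref{lem:speed} sum to at most $Cd^2/h$, so their mean is at most $Cd$. By concavity, the integral in \eqref{eq:length} is at most
$$Cp\sum_i\eps_i^{1/(2p)}\le Cpk\,d^{1/(2p)}.$$

In both cases $1\le CDd^{1+1/(2p)}$, which gives $d\ge c\tau_0$.
\end{proof}

With two inputs the control has a phase. The planar obstruction comes from the fact that this phase is close to a polynomial of much lower degree.

\begin{lemma}\label{lem:phase}
Let $L\ge3$, and let $f$ be a complex polynomial of degree at most $p$ with $0\le|f|^2-1\le\frac12e^{-2L}$ on $[-1,1]$. A continuous argument of $f$ on $[-1,1]$ is uniformly within $C/L$ of a real polynomial of degree at most $\lceil2p(\log L)/L\rceil$.
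\end{lemma}

\begin{lemma}\label{lem:dwell}
If $\vartheta$ is a real polynomial of degree at most $k$, $k\ge1$, and $\cos\vartheta(0)=0$, then $\{s\in[-1,1]:|\cos\vartheta(s)|\le\frac12\}$ has measure at least $c/k$.
\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix B.
\renewcommand{\qedsymbol}{}
\end{proof}

\begin{proposition}\label{prop:planar}
If $n_u=2$, then $\Delta\ge c(\Lambda/D)^2$.
\end{proposition}

\begin{proof}
If $p\le\Lambda/3$, then $D\tau_0\ge D^{1/\Lambda}=\log D\ge\Lambda$, and Proposition \ref{prop:lower} suffices. So assume $p>\Lambda/3$ and $\Delta\le(\Lambda/D)^2$.

Identify $\R^2$ with $\mathbb C$ so that $a=1$. Let $f$ be $u/\rmin$ on the middle half of $I$, rescaled to $[-1,1]$. Lemma \ref{lem:coercive} and the second inequality in \eqref{eq:nik} give
$$0\le|f|^2-1\le CD\Delta\le\tfrac12D^{-1/2}.$$
By Lemma \ref{lem:phase} with $L=\frac14\log D$, the argument of $f$ is within $\pi/12$ of a polynomial $\vartheta$ of degree at most $k$, where $1\le k\le Cp/\Lambda$. Outside the rescaled set $\Omega$ we therefore have $\sgn(s)\cos\vartheta(s)\ge\cos(\pi/4)>\frac12$.

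If the rescaled $\Omega$ has measure less than $\frac12$, then $\cos\vartheta$ has a zero $s_0\in[-\frac12,\frac12]$, and Lemma \ref{lem:dwell} applies on $[s_0-\frac12,s_0+\frac12]$. In either case $|\Omega|\ge ch/k\ge c\Lambda/D$. Lemma \ref{lem:coercive} completes the proof.
\end{proof}

Together these give our first main result.

\begin{theorem}\label{thm:lower}
Suppose that Problem \ref{prob:orig} has a simple reversal $t_*$. For each $\gamma>0$ there are $c>0$ and $D_0$ such that
$$J_{N,p}-J^*\ge c\tau^2$$
for all $N,p$ satisfying $Np\ge D_0$ and \eqref{eq:off}. For fixed $p$ and large $N$, the bound holds without \eqref{eq:off}.
\end{theorem}

\begin{proof}
The first claim combines Propositions \ref{prop:lower} and \ref{prop:planar}. For the second, Case 2 of Proposition \ref{prop:lower} does not use the position of $t_*$ in its edge. Applied with $\max\{d,h\}$ in place of $d$, it gives $\max\{d,h\}\ge c\tau_0$. For fixed $p$ we have $h=o(\tau_0)$, and $\tau=\tau_0$ for large $N$.
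\end{proof}

Condition \eqref{eq:off} is automatic for $N=1$. The theorem also applies to smoother splines on the same grid, since they form a subspace of $S_{N,p}$.

\section{Feasibility along Every Edge}

In this section we construct feasible controls of cost $J^*+O(\tau^2)$. We approximate the magnitude and the reversals separately, combine them, and then restore the terminal constraint. On each edge, $s\in[-1,1]$ denotes the affine local coordinate.

The magnitude is handled by an averaging operator.

\begin{lemma}\label{lem:avg}
Let $n\ge1$ and $\delta=1/(Nn)$. There is a linear map $T_n:L^1\to S_{N,n}$ of the form $T_ng(t)=\int g\,d\nu_t$, with probability measures $\nu_t$, such that:
\begin{enumerate}
\item $\nu_t\{t':|t'-t|>x\}\le C(\delta/x)^3$ for all $x>0$.
\item $\int T_ng=\int g$.
\item $|\int\varphi\,(T_ng-g)|\le C\delta^2\|\varphi\|_{C^1}\Var g$.
\end{enumerate}
\end{lemma}

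\begin{proof}
Deferred to Appendix C.
\renewcommand{\qedsymbol}{}
\end{proof}

The central step is to perform one reversal in time $\tau$.

\begin{lemma}\label{lem:turn}
Fix $z\in(0,1)$ and let $w^*(t)=\sgn(t-z)e_1$. For large $D$ there is an $\R^{n_u}$-valued $w\in S_{N,p}$ such that:
\begin{enumerate}
\item $\|w-w^*\|\le C(1+|t-z|/\tau)^{-2}$.
\item $1-C\tau^2\le\|w\|\le1+C\tau$ and $\int\big|\|w\|-1\big|\le C\tau^2$.
\item $|\int(w_1-w_1^*)|\le C\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E(x)=\prod_{j=1}^p(1-x/\zeta_j)$ with $\zeta_j=e^{\ii\pi(2j-1)/(2p)}$. For real $x$ we have $|E(x)|^2=1+x^{2p}$, and for $|x|\le1$,
$$\frac{d}{dx}\arg E=\sum_j\frac{\im\zeta_j}{|x-\zeta_j|^2}\ge\frac1{4\sin(\pi/(2p))}\ge\frac p{2\pi}.$$
For $0\le\kappa\le1$, call any rotated or reflected copy of $s\mapsto E(\kappa s)/|E(\kappa)|$ a $\kappa$-arc. Its endpoints have norm one, its norm stays in $[(1+\kappa^{2p})^{-1/2},1]$, and it turns monotonically. Its total angle increases continuously from zero with $\kappa$ and is at least $p\kappa/\pi$.

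Let $M_0\ge8$ be a large constant, to be fixed in Case 3.

Case 1: $\tau\ge h/M_0$. The construction uses only $\tau\ge\max\{h,\tau_0\}$ and $\tau\to0$. If $\tau<h$, we run it with $M_0\tau$ in place of $\tau$.

For $|z'-z|\le6\tau$, let $\theta$ equal $\pi$ before $z'-5\tau$, equal $0$ after $z'+5\tau$, and be affine in between. Over an edge, $\theta$ changes by at most $\pi h/(10\tau)\le h/(\pi\tau)$. This change is the angle of a $\kappa$-arc with $\kappa\le1/(D\tau)$, so $\kappa^{2p}\le\tau$.

Let $I'$ be the union of the edges meeting $[z-12\tau,z+12\tau]$. On each of them, let $w$ be $1+2\tau$ times the $\kappa$-arc from $e^{\ii\theta(t_i)}$ to $e^{\ii\theta(t_{i+1})}$ in the $(e_1,e_2)$-plane. Then $1+\tau\le\|w\|\le1+2\tau$ on $I'$. On the next edge on each side, move linearly to $\pm e_1$. Elsewhere let $w=w^*$. Properties 1 and 2 follow.

The integral $\int_{I'}(w_1-(1+2\tau)w_1^*)$ is continuous in $z'$. It is nonnegative for $z'=z-6\tau$, when the turn ends before $z$, and nonpositive for $z'=z+6\tau$. A zero gives property 3.

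Case 2: $\tau<h/M_0$ and $n_u=2$. Here $p>8\Lambda$, so $k=\lfloor p/(8\Lambda)\rfloor\ge1$ and $1/(Nk)\le16\tau$. Let $\theta=\pi T_k\mathbf 1_{[0,z']}$. By Lemma \ref{lem:avg},
$$|\theta-\pi\mathbf 1_{[0,z']}|\le C(1+|t-z'|/\tau)^{-3}.$$
Thus $\int(\cos\theta-w_1^*)=2(z-z')+O(\tau)$. By continuity, this vanishes for some $z'=z+O(\tau)$. The function $e^{\ii\theta}$ then has all three properties.

Put $\beta=(\log\log D)/k\ge1/D$. On an edge, \eqref{eq:growth} gives $|e^{\ii\theta}|\le D^\pi$ at $s=\cos\zeta$ for $|\im\zeta|\le\beta$. The $n$th Chebyshev coefficient of $e^{\ii\theta}$ is therefore at most $2D^\pi e^{-n\beta}$ in modulus. Truncation at degree $p$ has error at most
$$2D^\pi e^{-p\beta}/\beta\le2D^{\pi-7}.$$
Adding an affine function on each edge to restore the vertex values gives $w\in S_{N,p}$ with $w=e^{\ii\theta}+O(\tau^2)$.

Case 3: $\tau<h/M_0$ and $n_u\ge3$. Here $\tau=\tau_0\ge h/p$, so $p>M_0$. Let $F(x)$ be the multiple of $\int_0^x(\sin(y/6)/y)^6dy$ with $F(\pm\infty)=\pm1$. Then $|F|\le1$ and $|F(x)-\sgn x|\le C(1+|x|)^{-5}$. Since $F$ is entire of exponential type one, Bernstein's inequality \cite{akhiezer} gives $|F^{(p)}|\le1$ on $\R$.

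For $z'\in[0,1]$ with $|z'-z|\le h/2$, let $f(t)=F((t-z')/(6\tau))$. On each edge meeting $[z-h,z+h]$, let $X(s)$ be the polynomial interpolating $f$ at $p$ points of $[-1,1]$, including $\pm1$. The remainder formula and $p!\ge(p/e)^p$ give, for \emph{all real} $s$,
\begin{align*}
|X-f|^2&\le\Big(\frac{e\,(1+|s|)}{12D\tau}\Big)^{2p}\le4^{-p}\tau(1+s^{2p}).
\end{align*}
Set $w_1=(1-2^{-p})^{1/2}X$. By Cauchy--Schwarz,
$$w_1^2\le f^2+2^p(X-f)^2\le1+2^{-p}\tau(1+s^{2p}).$$
The difference of the two outer expressions is a nonnegative polynomial on $\R$. It therefore equals $|w_2+\ii w_3|^2$ for real polynomials $w_2,w_3$ of degree at most $p$. These moduli agree at shared vertices, so multiplying $w_2+\ii w_3$ by a unit complex number on each edge makes $w=(w_1,w_2,w_3,0,\dots)$ continuous.

On these edges $\|w\|^2=1+2^{-p}\tau(1+s^{2p})$, $|w_1-f|\le C2^{-p}$ and $|t-z'|/\tau\le3p$. Hence
\begin{equation}\label{eq:tail}
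\begin{split}
\|w-\sgn(t-z')e_1\|^2&\le C2^{-p}+2|f-\sgn(t-z')|\\
&\le C(1+|t-z'|/\tau)^{-4}.
\end{split}
\end{equation}

We now extend $w$ on both sides, stopping if the horizon ends. At an outer vertex, $w$ has norm $R=(1+2^{1-p}\tau)^{1/2}$ and makes an angle at most $C(\tau/h)^2\le C/M_0^2$ with $\pm e_1$. On the next edge, turn to $\pm Re_1$ along $R$ times a $\kappa$-arc. For large $M_0$ we have $\kappa\le1/(2p)\le1/(2D\tau)$, so $\kappa^{2p}\le4^{-p}\tau$ and the norm stays in $[1,R]$. On one more edge move linearly to $\pm e_1$, and then remain there.

The final bound in \eqref{eq:tail} now holds on $[0,1]$, with a constant independent of $M_0$. Property 2 holds because $h2^{-p}\le\tau$. The component $w_1$ depends continuously on $z'$, and $\int(w_1-w_1^*)=2(z-z')+O(\tau)$. For large $M_0$ this vanishes at an admissible $z'=z+O(\tau)$, which gives properties 1 and 3.
\end{proof}

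We next combine the two lemmas in a rotating frame. Take $u^*=\varsigma r^*v$ from Lemma \ref{lem:structure}, and let $z_j$ be the jumps of $\varsigma$. Fix $d_0>0$ so that the intervals $[z_j-2d_0,z_j+2d_0]\subset(0,1)$ are disjoint and $r^*=\rmin$ on their union $Z$.

\begin{proposition}\label{prop:assemble}
Let $0\le\mu\le(\rmax-\rmin)/4$. Let $Q(t)$ be an orthogonal matrix and $r(t)\in[\rmin+\mu,\rmax-\mu]$, with $\|Q\|_{C^4}+\Var r\le C_0$. Suppose that $r$ equals a constant $r_0\in[\rmin,(\rmin+\rmax)/2]$ on $Z$. For large $D$ there is $U\in S_{N,p}$, depending continuously on $(Q,r)$ in the uniform norm, such that with $Y=Q^\top U$:
\begin{enumerate}
\item $\rmin+\mu-C\tau^2\le\|Y\|\le\rmax-\mu+C\tau^2$.
\item $\int l(\|Y\|)\le\int l(r)+C\tau^2$.
\item $\int\|Y-Y_1e_1\|\le C\tau$.
\item $|\int\varphi\,(Y_1-\varsigma r)|\le C\tau^2\|\varphi\|_{C^1}$ for all $\varphi\in C^1$.
\end{enumerate}
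The constants depend on $(Q,r)$ only through $C_0$.
\end{proposition}

\begin{proof}
Deferred to Appendix D.
\renewcommand{\qedsymbol}{}
\end{proof}

Going around the hole moves the terminal state by $O(\tau)$, which is much larger than the cost we can afford. Our second main result removes this error by tilting the control, which does not change its norm.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:main}, there are $C$ and $D_0$ such that for all $N,p\ge1$ with $Np\ge D_0$, Problem \ref{prob:spline} is feasible and
$$J_{N,p}-J^*\le C\tau^2.$$
\end{theorem}

\begin{proof}
Solving $\dot Q=(\dot vv^\top-v\dot v^\top)Q$ gives a smooth orthogonal $Q$ with $Qe_1=v$. Define the subspace
$$\mathcal V=\{\LL(\varsigma r^*Q\omega):\omega\text{ smooth},\ \omega(t)\perp e_1\},$$
and let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. Then $\Pi KQe_j\equiv0$ for $j\ge2$, so $\Pi K=gv^\top$ with $g=\Pi Kv$.

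Fix an open interval disjoint from $Z$. As $\chi$ ranges over smooth scalar functions supported there, $\int\varsigma\chi g$ fills $\mathcal V^\perp$. Otherwise $K^\top\lambda$ would vanish on that interval for some nonzero $\lambda\in\mathcal V^\perp$. We can thus choose $\omega_\xi\perp e_1$ and $\chi_\xi$, linear in $\xi\in\R^{n_x}$, with
$$\LL(\varsigma r^*Q\omega_\xi)=\xi-\Pi\xi,\qquad\int\varsigma\chi_\xi g=\Pi\xi.$$

Fix $\rho'$ with $\max\{\rmin,\|\bar u\|_\infty\}<\rho'<\rmax$. For a smooth scalar $\phi$, chosen below, and small $\eps>0$, put $\omega=\phi e_2+\omega_\xi$ and
\begin{align*}
Q_\xi&=Q\exp\big(\sqrt\eps\,(\omega e_1^\top-e_1\omega^\top)\big),\\
r_\xi&=(1-\eps)r^*+\eps(\rho'+\chi_\xi),\qquad u_\xi=\varsigma r_\xi Q_\xi e_1.
\end{align*}
We aim at the terminal state of $(1-\eps)u^*+\eps\bar u$, which satisfies $G=0$. Measure the miss of a control $u$ by
$$\Psi(u)=\Big(\frac{\mathrm{Id}-\Pi}{\sqrt\eps}+\frac\Pi\eps\Big)\LL\big(u-(1-\eps)u^*-\eps\bar u\big).$$
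We have $Q^\top Q_\xi e_1=(1-\frac\eps2\|\omega\|^2)e_1+\sqrt\eps\,\omega+O(\eps^{3/2})$. Hence, as $\eps\to0$ and uniformly for bounded $\xi$,
\begin{equation}\label{eq:limit}
\Psi(u_\xi)-\xi\to\int\varsigma r^*\Big[\phi KQe_2+\big(f-\tfrac12\|\omega\|^2\big)g\Big],
\end{equation}
where $f=(\rho'-\varsigma v^\top\bar u)/r^*\ge0$.

Choose $\alpha>0$ so small that, for $\|\xi\|\le\alpha$, the term of \eqref{eq:limit} quadratic in $\xi$ has norm at most $\alpha/4$, and $\rho'+\chi_\xi\in[\rmin+c_1,\rmax-c_1]$ for some $c_1>0$. Take $\phi=2f_1\sin(\nu t)$, where $f_1$ is smooth and $f_1^2$ is close to $f$ in $L^1$. As $\nu\to\infty$, $\phi\to0$ and $\frac12\phi^2\to f_1^2$ weakly. We can therefore fix $\phi$ so that the right side of \eqref{eq:limit} has norm at most $\alpha/2$ for $\|\xi\|\le\alpha$.

Set $\eps=M^2\tau^2$ with $M\ge1$. Let $U_\xi$ be given by Proposition \ref{prop:assemble} for $(Q_\xi,r_\xi)$, with $\mu=c_1\eps$. The bound $C_0$ is uniform for small $\eps$. Since $\Pi KQ_\xi e_j=O(\sqrt\eps)$ for $j\ge2$, properties 3 and 4 give
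\begin{align*}
\|\LL(U_\xi-u_\xi)\|&\le C\tau,\\
\|\Pi\LL(U_\xi-u_\xi)\|&\le C(\tau^2+\tau\sqrt\eps).
\end{align*}
So $\|\Psi(U_\xi)-\Psi(u_\xi)\|\le C/M$. Fix $M$ so large that this is at most $\alpha/4$ and that $\mu$ exceeds the error $C\tau^2$ in property 1. Then every $U_\xi$ lies in the shell at all times.

For large $D$, the continuous map $\xi\mapsto\xi-\Psi(U_\xi)$ sends the ball $\|\xi\|\le\alpha$ into itself. At a Brouwer fixed point $\Psi(U_\xi)=0$, so $U_\xi$ is feasible. Its terminal state is within $C\eps$ of the optimal one, and $m$ is locally Lipschitz. By property 2, its running cost is at most $\int l(r^*)+C\eps$.
\end{proof}

For comparison, the same proof gives second order for piecewise constant controls. Estimates of this order are classical for convex control sets \cite{veliov}.

\begin{proposition}\label{prop:zoh}
For large $N$, some feasible control that is constant on each edge has cost at most $J^*+CN^{-2}$.
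\end{proposition}

\begin{proof}
On each edge, let $\bar r$ and $\bar b$ be the means of $r$ and $\varsigma r$. Put
$$U=Q(t_i+h/2)\big(\bar b\,e_1+(\bar r^2-\bar b^2)^{1/2}e_2\big).$$
Then $\|U\|=\bar r$, so properties 1 and 2 of Proposition \ref{prop:assemble} hold, the latter by Jensen's inequality. On edges without a jump of $\varsigma$, we have $Y=\bar be_1+O(h)$ and $Y_1=\bar b+O(h^2)$. On the boundedly many other edges, $Y_1=\bar b+O(h)$. Also $|\int\varphi\,(\bar b-\varsigma r)|\le h^2\|\varphi\|_{C^1}\Var(\varsigma r)$. So properties 3 and 4 hold with $\tau=h$, and the proof of Theorem \ref{thm:upper} applies.
\end{proof}

\section{Results}

In this section we apply the theorems to the double integrator of \cite{kiami}, changing only the initial velocity to zero. The state consists of position and velocity in $\R^3$, the input is acceleration, and $x_f=(10,10,10,0,0,0)^\top$:
\begin{align*}
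\min_{x,u}\quad&100\|x(4)-x_f\|+\int_0^4\|u(t)\|^2dt\\
\operatorname{s.t.}\quad&\dot x=\begin{bmatrix}0&I_3\\0&0\end{bmatrix}x+\begin{bmatrix}0\\I_3\end{bmatrix}u\\
&4\le\|u(t)\|\le6,\quad x(0)=0
\end{align*}

Assumption \ref{as:main} holds with $\bar u=0$. Let $b=(1,1,1)^\top/\sqrt3$ and $\eta=\lambda(b,-2b)$ with $4\le\lambda\le6$. Then $\psi(t)=\lambda(2-t)b$, and \eqref{eq:pmp} gives
$$u^*(t)=\sgn(2-t)\max\{4,\lambda|t-2|/2\}\,b.$$
This control ends at rest after covering the distance $8\lambda/3+256/(3\lambda^2)$. The distance is $16$ at $\lambda=4$ and exceeds $18$ at $\lambda=6$, so it equals $10\sqrt3$ for some $\lambda$ in between. Since $\|\eta\|=\sqrt5\lambda<100$, we have $-\eta\in\partial m(x_f)$. Thus \eqref{eq:eta} holds, $u^*$ is optimal, and $t_*=2$ is a simple reversal.

The same calculation applies to a planar double integrator with a target at the same distance. Condition \eqref{eq:off} holds for every odd $N$. Table \ref{tab:rates} lists the resulting losses.

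\begin{table}[t]
\caption{Excess cost for the rest-to-rest transfer}
\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Controls&$n_u=2$&$n_u=3$\\
\hline
Piecewise constant&$O(N^{-2})$&$O(N^{-2})$\\
$p=1$&$\Theta(N^{-4/3})$&$\Theta(N^{-4/3})$\\
$p=2$&$\Theta(N^{-8/5})$&$\Theta(N^{-8/5})$\\
$p=3$&$\Theta(N^{-12/7})$&$\Theta(N^{-12/7})$\\
$N=1$&$\Theta\big((\frac{\log p}{p\log\log p})^2\big)$&$\Theta(p^{-2})$\\
\hline
\end{tabular}
\end{table}

Since $D\tau_0=D^{1/(2p+1)}$, a sequence of spaces with odd $N$ and $D\to\infty$ achieves a loss of $O(D^{-2})$ exactly when $n_u=3$ and $p\ge c\log D$ for some $c>0$. The last row also has a geometric consequence. The optimal motion is along a line, yet for large $p$ an optimal polynomial control in $\R^3$ cannot lie in any plane containing that line, since it would then obey the planar lower bound.

\section{Conclusion}

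We found the worst-case order of the cost of keeping a continuous piecewise polynomial control inside a spherical shell. It is $D^{-4p/(2p+1)}$, uniformly in the grid size and the degree, with an additional floor of $(\log D/(D\log\log D))^2$ for two inputs. The lower bound applies to every method that removes all violated edges on a uniform grid. The upper bound includes exact terminal constraints, nonsmooth terminal costs and the long-horizon case.

Our constants depend on the problem, and we give no bound on the number of solver calls needed to attain the rate. An exact zero of the primer vector is also a special event, although symmetry forces it in the transfer of Section V. It would be useful to describe the transition when the primer only passes close to zero, and to treat adaptive grids and pointing constraints.

\appendix

\subsection{Proof of Lemma \ref{lem:structure}.}

\begin{proof}
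We use twice the fact that a dense convex subset of a finite-dimensional convex set contains its relative interior.

Case 1: $\|\psi\|$ is not constant. Dividing out its zeros, write $\psi=q\psi_0$, where $q$ is a scalar polynomial and $\psi_0$ is analytic and nowhere zero on $[0,1]$. Put $v=\psi_0/\|\psi_0\|$ and $\varsigma=\sgn q$. The function $\|\psi\|$ is strictly monotone on each of finitely many intervals, and the minimizers in \eqref{eq:pmp} are nondecreasing in $\|\psi\|$. So $r^*$ has bounded variation. Near a zero of $\psi$ we have $\|\psi\|<l'(\rmin)$, and hence $r^*=\rmin$.

Case 2: $\|\psi\|$ is a positive constant. Put $v=\psi/\|\psi\|$ and $\varsigma=1$. The minimizers in \eqref{eq:pmp} form a fixed interval. Any $r$ with values in that interval and $\LL(rv)=\LL u^*$ is optimal, because $\int r\|\psi\|=\eta^\top\LL(rv)$. Consider the convex set of all $\LL(rv)$ with $r$ taking values in the interval. Step functions reach its relative interior. If instead $\LL u^*$ is on the relative boundary, then $r^*$ maximizes $\int r\,\lambda^\top Kv$ for some $\lambda$ with $\lambda^\top Kv\not\equiv0$. By analyticity, $r^*$ is itself a step function.

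Case 3: $\eta=0$. Then $\|u^*\|\le\rmin$, and any control of constant norm $\rmin$ with the same terminal state is optimal. If $\LL u^*$ is on the boundary of $\{\LL u:\|u\|_\infty\le\rmin\}$, a supporting vector $\lambda$ gives $u^*=\rmin K^\top\lambda/\|K^\top\lambda\|$. We then factor $K^\top\lambda$ as in Case 1.

Otherwise there are smooth functions $b_\xi$, affine in $\xi$, with $\|b_\xi\|_\infty<1$ and $\rmin\LL b_\xi=\LL u^*+\xi$ for $\xi$ in a small closed ball. For $b=(b',b'')\in\mathbb C\times\R^{n_u-2}$ with $\|b\|<1$, let $R=(1-\|b''\|^2)^{1/2}$ and
$$\Gamma(b,x)=\Big(R\,\frac{Re^{\ii x}+b'}{R+\overline{b'}e^{\ii x}},\ b''\Big).$$
This is a smooth unit vector, periodic in $x$ with mean $b$. For $v_\xi(t)=\Gamma(b_\xi(t),\nu t)$, we have $\LL v_\xi\to\LL b_\xi$ uniformly in $\xi$ as $\nu\to\infty$. For large $\nu$, Brouwer's theorem gives $\xi$ with $\rmin\LL v_\xi=\LL u^*$. Take $v=v_\xi$, $\varsigma=1$ and $r^*=\rmin$.
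\end{proof}

\subsection{Proofs of Lemmas \ref{lem:phase} and \ref{lem:dwell}.}

\begin{proof}[Proof of Lemma \ref{lem:phase}]
Let $\theta$ be the argument, $f^\#(z)=\overline{f(\bar z)}$, $\beta=L/p$ and $k=\lceil2(\log L)/\beta\rceil$. At $z=\cos\zeta$ with $|\im\zeta|\le\beta$, inequality \eqref{eq:growth} gives
$$|ff^\#-1|\le\tfrac12,\qquad|f|,|f^\#|\le2e^L.$$
Hence $|f|,|f^\#|\ge e^{-L}/4$ there. So $\theta(\cos\zeta)$ extends analytically to this closed strip as
$$\Theta(\zeta)=\frac1{2\ii}\log\frac{f(\cos\zeta)}{f^\#(\cos\zeta)}=\sum_{n\ge0}a_n\cos n\zeta,$$
with real $a_n$ and $|\im\Theta|\le2L$. In particular,
$$g(x)=-\im\Theta(x+\ii\beta)=\sum_{n\ge1}a_n\sinh(n\beta)\sin nx$$
satisfies $|g|\le2L$.

The Poisson kernel $P_b(x)=\sum_{n\in\mathbb Z}e^{-|n|b}e^{\ii nx}$ is positive and has integral $2\pi$ over a period. For $n\ge k$, the $n$th sine coefficient of $P_b(x)\sin kx$ is $2\sinh(kb)e^{-nb}$. Therefore
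$$H(x)=\sum_{j=1,3,5,\dots}\frac{P_{j\beta}(x)\sin kx}{\sinh(jk\beta)}$$
has $n$th sine coefficient $1/\sinh(n\beta)$ for $n\ge k$. Moreover, $\|H\|_{L^1}\le Ce^{-k\beta}\le C/L^2$. The function $\frac1\pi\int_{-\pi}^\pi g(x+y)H(y)\,dy$ is thus bounded by $C/L$, and it differs from $\Theta(x)$ by a cosine polynomial of degree less than $k$. Substituting $s=\cos x$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dwell}]
We may assume that $\vartheta$ is not constant. Let $\chi=(1-s^2)^k\vartheta'$, and let $M=|\chi(s_1)|$ be the maximum of $|\chi|$ on $[-1,1]$. Then $|\vartheta'|\le(4/3)^kM$ on $[-\frac12,\frac12]$. By \eqref{eq:growth}, $|\vartheta'|\le(16/3)^kM$ on $[-1,1]$, so $1-s_1^2\ge3/16$.

By \eqref{eq:bern}, there is an interval of length $c_1/k$ around $s_1$ on which $|\chi|\ge M/2$ and $(1-s^2)^k$ varies by a factor of at most two. There $|\vartheta'|\ge M/2$, and $|\vartheta'|$ varies by a factor of at most four.

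If $M\ge2\pi k/c_1$, then on this interval $\vartheta$ sweeps monotonically through a range of length at least $\pi$. On at least one sixth of that range $|\cos\vartheta|\le\frac12$, and this accounts for at least $1/24$ of the interval.

If $M<2\pi k/c_1$, then $|\vartheta'|\le\frac43M\le Ck$ for $|s|\le1/(2k)$. So $|\vartheta(s)-\vartheta(0)|\le\pi/6$ for $|s|\le c/k$, and $|\cos\vartheta|\le\frac12$ there.
\end{proof}

\subsection{Proof of Lemma \ref{lem:avg}.}

\begin{proof}
We first build a localized partition of unity. Let $k=\lfloor n/4\rfloor+1$. Jackson's kernel $\mathcal K$ is the probability density on $[-\pi,\pi]$ proportional to $(\sin(ky/2)/\sin(y/2))^4$. It has degree $2k-2$ and mass at most $C(kx)^{-3}$ outside $[-x,x]$ \cite{devore}. Define
$$\mathcal Jg(\cos x)=\int g(\cos(x+y))\,\mathcal K(y)\,dy$$
and $\beta_\pm(s)=((1\pm s)/2)^{\lceil n/2\rceil}$.

On each edge take the functions $(1-\beta_+-\beta_-)\mathcal J\mathbf 1_A$, where $A$ runs through $n$ equal subintervals of $[-1,1]$. Extend them by zero, and anchor each at the time corresponding to the midpoint of $A$. At each vertex, join the adjacent copies of $\beta_+$ and $\beta_-$ into one function anchored at that vertex.

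Discard zero functions and list the rest as $b_1,b_2,\dots$, with anchors $a_1\le a_2\le\cdots$. They are nonnegative elements of $S_{N,n}$ with sum one, and
\begin{equation}\label{eq:pou}
\sum_{j:\,|a_j-t|>x}b_j(t)\le C(\delta/x)^3.
\end{equation}

Split $[0,1]$ into consecutive intervals $I_j$ of lengths $\int b_j$, and set
$$T_ng=\sum_j\frac{b_j}{|I_j|}\int_{I_j}g.$$
Property 2 is immediate. The right endpoint of $I_j$ is $\int\sum_{i\le j}b_i$, which is at most $a_j+C\delta$ by \eqref{eq:pou}. Likewise the left endpoint is at least $a_j-C\delta$. So \eqref{eq:pou} gives property 1.

For a step $g=\mathbf 1_{[z,1]}$, property 2 lets us replace $\varphi$ by $\varphi-\varphi(z)$ in property 3. The integral is then at most
$$C\|\varphi\|_{C^1}\int|t-z|(1+|t-z|/\delta)^{-3}dt\le C\delta^2\|\varphi\|_{C^1}.$$
Integrating against $dg(z)$ gives the general case.
\end{proof}

\subsection{Proof of Proposition \ref{prop:assemble}.}

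\begin{proof}
Call the degree low if $p^2\le\log D$, and high otherwise.

For low degree, $\tau/h\ge D^{1/(2p+1)}/p\to\infty$. Let $T=T_1$, and let $w^j$ be the reversal at $z_j$ from Case 1 of Lemma \ref{lem:turn}.

For high degree, put $p'=3$ if $p\le N$ and $p'=\lfloor p/2\rfloor$ if $p>N$. Let $n=p-p'$, which is at least $p/2$ for large $D$. Replacing $p$ by $n$ multiplies $\tau$ by at most $2D^{p'/p^2}$. This is bounded, since $D^{3/p^2}\le e^3$, and $D\le p^2$ when $p>N$. Let $T=T_n$, and let $w^j\in S_{N,n}$ be the reversal at $z_j$ from Lemma \ref{lem:turn}.

In both cases, with $w^{j*}=\sgn(t-z_j)e_1$, define
\begin{align*}
W&=\varsigma e_1+\sum_j\varsigma(z_j^+)(w^j-w^{j*}),\\
y&=r_0W+T\big(\varsigma(r-r_0)\big)e_1.
\end{align*}
The jumps cancel, so $y\in S_{N,p}$ for low degree and $y\in S_{N,n}$ for high degree. We first verify the four properties for $y$ in place of $Y$.

If $\varsigma(t')\ne\varsigma(t)$ and $r(t')\ne r_0$, then $|t'-t|\ge2d_0$. Lemma \ref{lem:avg} therefore gives
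$$y-(Tr)W=(Tr-r_0)(\varsigma e_1-W)+O(\tau^3).$$
Within $d_0$ of $z_j$, we have $Tr=r_0+O(\tau^3)$ and $W=\pm w^j+O(\tau^2)$. Elsewhere $W=\varsigma e_1+O(\tau^2)$. Hence $y=(Tr)W+O(\tau^2)$ everywhere.

Lemma \ref{lem:turn} now gives properties 1 and 3, as well as $\int\big|\|y\|-Tr\big|\le C\tau^2$. By Jensen's inequality, $\int l(Tr)\le\int T(l\circ r)=\int l(r)$, which gives property 2.

For property 4, the term containing $T$ is covered by Lemma \ref{lem:avg}. For each reversal $w=w^j$,
$$2|w_1-w_1^*|\le\|w-w^*\|^2+\big|\|w\|^2-1\big|,$$
so $\int|t-z_j|\,|w_1-w_1^*|\le C\tau^2$. Write $\varphi=\varphi(z_j)+(\varphi-\varphi(z_j))$, and use property 3 of Lemma \ref{lem:turn} for the constant part.

It remains to approximate $Qy$ in $S_{N,p}$.

Case 1: high degree. Let $\tilde Q\in S_{N,p'}$ interpolate $Q$ at the Chebyshev--Lobatto points of each edge. Jackson's theorem and the logarithmic Lebesgue constant give
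$$\|\tilde Q-Q\|_\infty\le C(h/p')^4\log p'\le CD^{-2},$$
where for $p\le N$ we used $D\le N^2$. Then $U=\tilde Qy\in S_{N,p}$ has $Y=y+O(\tau^2)$, and all four properties persist.

Case 2: low degree. Let $\tilde Q$ be the piecewise linear interpolant of $Q$. On an edge, let $y^{[p]}$ be the coefficient of $s^p$ in $y$. It is uniformly bounded, because a $\kappa$-arc has leading coefficient of norm at most one and the other pieces of $y$ are bounded affine functions. Put
$$U=\tilde Qy-\tfrac12s^{p-1}(s^2-1)\big(Q(t_{i+1})-Q(t_i)\big)y^{[p]}.$$
The term of degree $p+1$ cancels and the vertex values are unchanged, so $U\in S_{N,p}$. Moreover,
$$Y=y-\tfrac h2s^{p-1}(s^2-1)\,Q^\top\dot Q\,y^{[p]}+O(h^2).$$

On an edge where $y$ is parallel to $e_1$, the middle term is orthogonal to $e_1$, since $Q^\top\dot Q$ is skew-symmetric. There $Y_1=y_1+O(h^2)$ and $\|Y\|=\|y\|+O(h^2)$. The other edges lie in $Z$ and have total length $O(\tau)$. On them $\|y\|\ge r_0(1+\tau)-C\tau^2$ and $Y-y=O(h)=o(\tau)$, so $r_0\le\|Y\|\le r_0+C\tau$. Thus all four properties persist here as well.

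In both cases the $w^j$ do not depend on $(Q,r)$, so the formulas for $U$ are continuous in $(Q,r)$.
\end{proof}

\end{document}
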